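# Adaptive Enrichment Designs that Maximize Power Among All Designs with the Same Total Sample Size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Adaptive enrichment designs can have greater overall power than standard designs of the same size. We determine the largest power that any design can have, and the designs that attain it. There may be any number of subpopulations, and the alternatives are those in which some subpopulations benefit at a prespecified level and the others do not benefit. Outcomes are normal with a common, known variance. The optimal design always enrolls from the subpopulation with the largest weighted likelihood ratio, and its test uses only a pooled statistic and the running minimum of that statistic. Optimality is exact, at every sample size and significance level. It holds both for showing that some subpopulation benefits and for identifying one that does. The optimal identifying design strongly controls the familywise Type I error rate under an explicit condition, which is met at conventional sample sizes however many subpopulations there are. The same enrollment rule remains optimal for the global null hypothesis when the total sample size may also be modified. We give formulas for the maximum power and apply them to a hypothetical antidepressant trial.

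*Some key words:* Adaptive enrichment design; Complete class; Familywise Type I error rate; Follow the leader; Overall power

## 1. INTRODUCTION

Rosenblum (2014), in "Adaptive Randomized Trial Designs that Cannot be Dominated by Any Standard Design at the Same Total Sample Size," shows that modifying enrollment criteria can increase overall power, the probability of rejecting at least one false null hypothesis. His two-stage designs match the pooled z-test when both subpopulations benefit, and improve on it when only the first does. In his main example the improvement is from 0.34 to 0.46. This contrasts with Tsiatis and Mehta (2003), who found that rules for modifying only the sample size are inefficient.

That result does not say how far overall power can be raised. If it is known which subpopulation benefits, one should enroll only from it. The difficult case is the one that motivates adaptive enrichment, where several subpopulations are candidates. We ask for the most powerful design in that case, with no restriction on the number of stages, the enrollment rule, or the testing procedure.

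Our answer is a version of the Neyman–Pearson Lemma in which the enrollment rule is optimized together with the test. Give each subpopulation a score, equal to its log-likelihood ratio plus a fixed head start. Always enroll from the subpopulation with the highest score. We prove the following about this rule.

1. It maximizes weighted average power over all designs. With equal head starts, the same rule is optimal whatever number of subpopulations benefit (Theorem 1).
2. Every design is dominated by one using this rule, simultaneously at the alternative where all subpopulations benefit and at each alternative where just one does (Theorem 2).
3. The design can name a benefiting subpopulation with strong control of the familywise Type I error rate, under an explicit condition on the sample size (Theorem 3).
4. The rule remains optimal when the trial may stop early (Theorem 4).

These results address three directions that Rosenblum (2014, Section 10) leaves open: richer choices of enrollment, giving up power at the alternative where everyone benefits, and modifying enrollment together with sample size.

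## 2. RELATED WORK

Adaptive enrichment designs that test a single null hypothesis of no benefit are studied by Simon and Simon (2013). Designs with strong familywise error control include those of Rosenblum and van der Laan (2011). Rosenblum et al. (2020) and Burnett and Jennison (2021) optimize two-stage designs for two subpopulations numerically. We are not aware of an enrichment design previously shown to be exactly optimal over all enrollment rules when the benefiting subpopulation is unknown.

The rule we use is called follow the leader, and it is not new. Posner and Rumsey (1966) and Zigangirov (1966) proposed it for locating a signal known to be in exactly one of several channels. Simchi et al. (2026) prove that it minimizes the mean search time under a uniform prior; they review earlier work and leave a fixed deadline for a sequel. Ernst et al. (2020) show that it can be suboptimal under other priors. Lai et al. (2011) and Katehakis et al. (2026) treat search among infinitely many independent populations.

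The closest fixed-sample result is that of Castañón (1995). For symmetric observation densities, he shows that sampling one of the two most likely locations maximizes the probability of finding a single object known to be present. That problem has no null hypothesis or error constraint. Myopic rules also maximize total reward in certain bandit problems (Feldman, 1962; Rodman, 1978; see also Chen et al., 2024). The idea of interchanging two successive observations, used in our Lemma 2, comes from that literature.

Testing our global null hypothesis is equivalent to detecting a sparse signal by adaptive sensing. Castro (2014) bounds the minimax risk for that problem from above and below. Corollary 1 gives the exact minimax power.

## 3. PROBLEM DEFINITION

### 3.1. Data Structure, Assumptions, and Hypotheses

There are $K\ge2$ predefined subpopulations. Participants from a subpopulation are enrolled in pairs, with one assigned to treatment and one to control. Outcomes are normal with known variance $\sigma^2$ and are observed without delay. The general outcome level in each subpopulation is a nuisance parameter, so designs use the within-pair differences.

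Let $\Delta_s$ be the average treatment effect in subpopulation $s$, let $\Delta_{\min}>0$ be the minimum clinically meaningful effect, and set $d_s=\Delta_s/\Delta_{\min}$. We measure sample size in units of $4\sigma^2/\Delta_{\min}^2$ participants, so that total sample size $n$ corresponds to
$$\tau=n\Delta_{\min}^2/(4\sigma^2).$$
After $v$ units from subpopulation $s$, let $B_s(v)$ be $v$ times the estimate of $d_s$. The processes $B_s$ are independent Brownian motions with drifts $d_s$. We treat sample size as continuous, which only enlarges the class of competing designs. Section 4 explains how to run our designs with whole participants.

The null hypotheses are $H_{0s}:d_s\le0$ and their intersection $H_0$. For nonempty $S\subseteq\{1,\dots,K\}$, the alternative $\omega_S$ has $d_s=1$ for $s\in S$ and $d_s=0$ otherwise. We write $\omega_s$ when $S=\{s\}$, and $\omega_C$ when $S$ contains all subpopulations.

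Fix $\alpha\in(0,1/2)$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The sample size $n^{(\alpha,\beta)}$ at which the pooled z-test has power $1-\beta$ at $\omega_C$ corresponds to $\tau=(z_\alpha+z_\beta)^2$.

### 3.2. Enrollment Rules and Multiple Testing Procedures

An enrollment rule is a continuous, coordinatewise nondecreasing process $N(t)=(N_1(t),\dots,N_K(t))$ with $N(0)=0$ and $\sum_sN_s(t)=t$. It may not anticipate the data: for each vector $v$, the event $\{N(t)\le v\}$ must be determined by the paths $B_s$ on $[0,v_s]$ and any auxiliary randomization. Filtrations are completed and right-continuous. This is the usual definition for continuous allocation (Mandelbaum, 1987), and it includes all standard and multistage designs.

Let $X_s(t)=B_s\{N_s(t)\}$, and let $\mathcal F_t$ denote the information available at time $t$. By optional sampling for multiparameter martingales (Kurtz, 1980), the processes $X_s-d_sN_s$ are orthogonal continuous martingales with quadratic variations $N_s$, and
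$$\frac{dP_d}{dP_0}\bigg|_{\mathcal F_t}=\exp\sum_s\{d_sX_s(t)-d_s^2N_s(t)/2\}.\tag{1}$$

A design is an enrollment rule together with a testing procedure applied at time $\tau$. The procedure may concern any null hypotheses that are true at $d=0$, including hypotheses about combined populations. Let $\mathcal A$ be the class of designs whose probability of rejecting anything at $d=0$ is at most $\alpha$. It contains every design that strongly controls the familywise Type I error rate at level $\alpha$.

### 3.3. Definition of Overall Power and Identification Power

*Overall power* is the probability of rejecting at least one false null hypothesis. *Identification power* is the probability of rejecting at least one of $H_{01},\dots,H_{0K}$ while rejecting none of them that is true.

We average these powers using probability weights of the form
$$\pi(S)=\zeta_{|S|}\prod_{s\in S}w_s,\qquad w_s>0,\quad \zeta_1,\dots,\zeta_K\ge0.\tag{2}$$
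This form includes all exchangeable weights. It also includes all positive weights on $\omega_1,\dots,\omega_K,\omega_C$.

### 3.4. Statistics

The score of subpopulation $s$ is $Y_s(t)=y^0_s+X_s(t)-N_s(t)/2$, where $y_s^0=\log w_s$. Define
$$M(y)=\sum_{S}\zeta_{|S|}\exp\sum_{i\in S}y_i,\qquad M_s(y)=\sum_{S\ni s}\zeta_{|S|}\exp\sum_{i\in S}y_i,\qquad M_*=\max_sM_s .$$
By (1), $M\{Y(t)\}$ is the likelihood ratio of the mixture $P_\pi=\sum_S\pi(S)P_{\omega_S}$ to $P_0$. The difference $M_s-M_{s'}$ is a nonnegative multiple of $e^{y_s}-e^{y_{s'}}$, so the maximum in $M_*$ is attained at a largest coordinate of $y$.

Define the pooled statistics
$$W(t)=\sum_sX_s(t)-t/2,\qquad L(t)=-\min_{t'\le t}W(t'),\qquad U(t)=W(t)+L(t).$$
The pooled z-statistic is $\{W(\tau)+\tau/2\}/\tau^{1/2}$. At $d=0$, under every enrollment rule, $W$ is a Brownian motion with drift $-1/2$. Let $q_a(t)=a\,t^{-3/2}\phi(a/t^{1/2})$ be the Brownian first-passage density. By the reflection principle, $\{L(\tau),U(\tau)\}$ has null density
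$$2q_{l+x}(\tau)\exp\{(l-x)/2-\tau/8\},\qquad l,x>0.\tag{3}$$

## 4. DEFINITION OF THE FOLLOW-THE-LEADER DESIGNS

The rule enrolls from the subpopulation with the highest score. Ties recur in continuous time, so we use the following construction (Mandelbaum, 1987). Let
$$T_s(\lambda)=\inf\{v\ge0:y_s^0+B_s(v)-v/2\le\lambda\},\qquad \lambda(t)=\inf\Big\{\lambda:\sum_sT_s(\lambda)\le t\Big\}.$$
With probability 1, no two of the functions $T_s$ jump at the same level. By time $t$, each subpopulation has received $T_s\{\lambda(t)\}$ units. Any remainder goes to the subpopulation whose $T_s$ jumps at $\lambda(t)$, which we call the leader.

For a vector $y$ with ordered coordinates $y_{(1)}\ge\dots\ge y_{(K)}$, and for $l,x\ge0$, let $\lambda\le y_{(1)}$ solve $\sum_s(y_s-\lambda)^+=l$. Define
$$\psi(y,l,x)=\big(\lambda+x,\ \min(y_{(2)},\lambda),\dots,\min(y_{(K)},\lambda)\big).$$
This map is Lipschitz, nonincreasing in $l$, and nondecreasing in $x$.

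**LEMMA 1.** *Under follow the leader, the ordered scores at time $t$ are $\psi\{y^0,L(t),U(t)\}$.*

*Proof.* Each score equals $\min\{y^0_s,\lambda(t)\}$, except that the leader's is higher by some $x\ge0$. Hence $W(t)=x-\sum_s\{y_s^0-\lambda(t)\}^+$. The level $\lambda(t)$ is nonincreasing in $t$, and $x=0$ at the time that level was first reached. So the last sum is $L(t)$, and $x=U(t)$. $\square$

We pair this rule with two tests.

- Design $G_\pi$ rejects $H_0$ if $M\{Y(\tau)\}>c$.
- Design $I_\pi$ rejects $H_{0s}$ for the final leader $s$ if $M_*\{Y(\tau)\}>c$.

In each case $c$ makes the rejection probability equal to $\alpha$ at $d=0$. Each statistic is a continuous function of $(L,U)$ that is strictly increasing in $U$. So by (3), $c$ exists and is unique.

For a probability vector $w$ and $\rho\in[0,1]$, define $G_{w,\rho}$ and $I_{w,\rho}$ in the same way, using respectively
$$(1-\rho)\sum_se^{Y_s}+\rho e^{W}\qquad\text{and}\qquad(1-\rho)\max_se^{Y_s}+\rho e^{W}.$$
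A subpopulation with $w_s=0$ is never enrolled. If all $w_s>0$, these are the designs $G_\pi$ and $I_\pi$ for weight $(1-\rho)w_s$ on $\omega_s$ and weight $\rho$ on $\omega_C$. At $\rho=1$ the test is the unadjusted pooled z-test.

These designs can be run exactly with at most $n+2K$ participants. Start with one pair from each subpopulation, and interpolate the data by simulated Brownian bridges, whose distribution does not depend on $d$. Run the continuous rule on the interpolated paths. Whenever it exhausts the data from a subpopulation, enroll another pair from that subpopulation.

## 5. MAIN THEOREMS

**THEOREM 1.** *Consider any $K\ge2$, any $n>0$, and any weights $\pi$ of the form (2). Among all designs in $\mathcal A$:*

*i. $G_\pi$ maximizes the $\pi$-weighted average of overall power;*

*ii. $I_\pi$ maximizes the $\pi$-weighted average of identification power.*

The enrollment rule does not depend on $n$, on $\alpha$, on the $\zeta_k$, or on which power is being maximized.

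**THEOREM 2.** *Consider any $A\in\mathcal A$. Some design $G_{w,\rho}$ has overall power at least that of $A$ at each of $\omega_1,\dots,\omega_K,\omega_C$. Some design $I_{w,\rho}$ has identification power at least that of $A$ at each of these alternatives.*

*Outline of the proofs.* The Neyman–Pearson argument reduces Theorem 1 to maximizing $E_0[M\{Y(\tau)\}-c]^+$, or its analog for $M_*$, over enrollment rules. We replace the scores by walks on a fine lattice, where one score cannot overtake another in a single step. Interchanging two steps then shows that backward induction preserves a preference for higher scores. Passing to the limit gives a supermartingale under every enrollment rule. Theorem 2 follows by a fixed-point argument. Details are in Appendices A–C.

## 6. FAMILYWISE TYPE I ERROR RATE

Membership in $\mathcal A$ restricts errors only at $d=0$. We next show when the optimal designs meet the stronger requirement used in confirmatory trials. Define
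$$\theta_0=z_\alpha\tau^{1/2}-\tau/2,\qquad \nu=4(e^{\tau/8}-1).$$

**THEOREM 3.** *i. Each design in Section 4 rejects with probability at most $\alpha$ at every $d\in H_0$.*

*ii. Each design $I_\pi$ or $I_{w,\rho}$ has familywise Type I error rate at most $\alpha$ at every $d$ with no coordinate in $(0,1)$.*

*iii. Suppose $\theta_0\ge0$. Each design $I_\pi$ or $I_{w,\rho}$ has familywise Type I error rate at most $\alpha$ at every $d\in\mathbb R^K$ if either*
$$K=2\quad\text{and}\quad\nu\le2(2+\theta_0^{1/2})^2,\tag{4}$$
*or $K$ is arbitrary,*
$$\tau\le12\quad\text{and}\quad\frac{9\{(\nu-\theta_0)^+\}^4}{512\,\nu}\le\tau\Big\{1-\frac{\alpha\,\tau^{1/2}}{2\phi(z_\alpha)}\Big\}.\tag{5}$$

The proof is in Appendix D. At $n=n^{(\alpha,0.2)}$, the two sides of the second inequality in (5) are 0.68 and 2.46 for $\alpha=0.05$, and 1.79 and 3.15 for $\alpha=0.025$. Condition (4) holds for $\tau\le10.3$ when $\alpha=0.05$, and for $\tau\le12.5$ when $\alpha=0.025$.

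In all these cases, Theorems 1 and 2 give the exact optimum of identification power among designs with strong familywise error control.

## 7. DESIGNS THAT ALSO MODIFY THE TOTAL SAMPLE SIZE

Suppose a trial testing $H_0$ may stop at any of the times $0<t_1<\dots<t_J=\tau$. Let $\mathrm{Rej}_j$ and $\mathrm{Acc}_j$ be the events that it stops at $t_j$ with and without rejecting $H_0$. For real numbers $a_j,b_j$ and for $g_1\ge\dots\ge g_J\ge0$, consider the criterion
$$\sum_{j=1}^J\big\{g_jP_\pi(\mathrm{Rej}_j)+b_jP_0(\mathrm{Rej}_j)+a_jP_0(\mathrm{Acc}_j)\big\}.\tag{6}$$
As in Tsiatis and Mehta (2003), this can reward early rejection under the alternative and early acceptance under the null. It can also penalize Type I error and expected sample size under the null.

Define $R^rf(y)=E_0f[\psi\{y,L(r),U(r)\}]$. Starting from $\tilde V_J=a_J$, set
$$V_j=\max(a_j,\ b_j+g_jM,\ \tilde V_j),\qquad \tilde V_{j-1}=R^{t_j-t_{j-1}}V_j,\qquad t_0=0.\tag{7}$$

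**THEOREM 4.** *i. The following design maximizes (6) over all enrollment, stopping, and testing rules. Follow the leader. At $t_j$, stop and reject $H_0$ if $b_j+g_jM\ge\max(a_j,\tilde V_j)$; otherwise, stop without rejecting if $\tilde V_j\le a_j$. Its rejection probability over $H_0$ is largest at $d=0$.*

*ii. For any design $A$ and any $g_1\ge\dots\ge g_J\ge0$, there is a follow-the-leader design, possibly with randomized stopping and testing, that has the same joint distribution of sample size and decision as $A$ at $d=0$ and at least as large a value of $\sum_jg_jP_\pi(\mathrm{Rej}_j)$.*

The proof is in Appendix B.

## 8. MAXIMUM POWER AND POWER TRADEOFFS

Consider the alternatives $\omega_S$ with $|S|=pK$, so that a fraction $p$ of the subpopulations benefit. The maximin power is the largest value, over $\mathcal A$, of the smallest power at these alternatives. Write $L=L(\tau)$ and $U=U(\tau)$, and define
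$$\Gamma_h(v)=2e^{(v^2-1/4)\tau/2}\Big\{v\,\Phi\Big(\frac{v\tau-h}{\tau^{1/2}}\Big)+\tau^{-1/2}\phi\Big(\frac{v\tau-h}{\tau^{1/2}}\Big)\Big\}.$$

**COROLLARY 1.** *i. The maximin overall power is $E_0(\Lambda;\Lambda>c)$, where $\Lambda=e^{-pL}(1-p+pe^U)$ and $P_0(\Lambda>c)=\alpha$, computed from (3).*

*ii. The maximin identification power is attained by following the leader with equal weights and rejecting when $U-pL>h$. If $\theta_0\ge0$, then with $\gamma=p/(1+p)$ the threshold $h\ge0$ solves $e^{-(1-\gamma)h}\Gamma_h(1/2-\gamma)-\Gamma_h(-1/2)=\alpha$, and the power is*
$$\Gamma_h(1/2)-e^{\gamma h}\Gamma_h(1/2-\gamma).\tag{8}$$

*iii. Let $n=n^{(\alpha,\beta)}$ and suppose $\theta_0\ge0$. Among designs in $\mathcal A$ with overall power $1-\beta$ at $\omega_C$, the smallest identification power at $\omega_1,\dots,\omega_K$ is maximized by $I_{w,1}$ with equal weights. The maximum is (8) with $h=\theta_0$ and $\gamma=1/(2K)$.*

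Thus the maximin power depends on the number of subpopulations only through $p$. The next result covers the large trials that are needed when $p$ is small.

**COROLLARY 2.** *Let $p\to0$ and $p\tau/2\to t\in(0,\infty)$. The maximin overall power tends to $1-(1-\alpha)e^{-t}$, and the maximin identification power tends to $1-e^{-t}$. If $p\log K\to0$, the second limit is also attained with strong control of the familywise Type I error rate.*

So the smallest sample size giving identification power $1-\beta$ is asymptotically $8\sigma^2\log(1/\beta)/(p\Delta_{\min}^2)$. Both corollaries are proved in Appendix E.

## 9. EXAMPLE: A RANDOMIZED TRIAL OF A NEW ANTIDEPRESSANT

We use the example of Rosenblum (2014, Section 9), with $K=2$, $\sigma=8$, $\Delta_{\min}=3$, $\alpha=0.05$, and $n=176$. The first two rows of Table 1 are from that paper, for subpopulations of equal size. The last two are computed from (3) and (8). All four designs strongly control the familywise Type I error rate.

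Table 1. *Overall power at $n=176$. In the last two rows, $w=(1/2,1/2)$ and overall power equals identification power.*

| Design | $\omega_C$ | $\omega_1$ | $\omega_2$ |
|---|---|---|---|
| Standard design with pooled z-test | 0.80 | 0.34 | 0.34 |
| Two-stage design of Rosenblum (2014) | 0.80 | 0.46 | not reported |
| $I_{w,1}$ | 0.80 | 0.59 | 0.59 |
| $I_{w,0}$ | 0.79 | 0.60 | 0.60 |

No design of this size has greater identification power than $I_{w,0}$ at both $\omega_1$ and $\omega_2$. Giving up any amount of power at $\omega_C$ therefore raises this maximin value by only 0.01.

The smallest sample size at which any design has identification power 0.80 at both $\omega_1$ and $\omega_2$ is about 293, where $\tau=10.3$ and (4) holds. A standard design with equal enrollment and its best test needs about 450.

The conclusions of these designs differ. The first two rows can declare benefit for the combined population, whereas the last two declare benefit for one subpopulation.

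## 10. DISCUSSION, LIMITATIONS, AND GENERALIZATIONS

Theorems 1 and 2 give a benchmark for any proposed enrichment design. A design with few stages that comes close to the bound has little to gain from further adaptation.

Our bound on overall power applies to designs that test the combined population, but it is attained by testing $H_0$. We have not solved the problem in which a claim about the combined population is required. Nor have we found the exact optimum under strong error control when the conditions of Theorem 3(iii) fail; there we have only the upper bound, Theorem 3(ii), and Corollary 2. Criterion (6) does not reward early stopping for futility under the alternative.

The proofs use a common known variance and a common effect size among the subpopulations that benefit. Like other enrichment designs, ours need promptly observed outcomes and may lengthen recruitment. They also allow enrollment of a subpopulation to resume after a pause.

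## APPENDIX A. A LATTICE VERSION OF THE PROBLEM

Write $x\preceq y$ if $H_x(t)\le H_y(t)$ for all $t$, where $H_y(t)=\sum_s(y_s-t)^+$. This is weak majorization. It holds exactly when, for each $k$, the sum of the $k$ largest coordinates of $x$ is at most that of $y$. Every symmetric, convex, coordinatewise nondecreasing function is nondecreasing for $\preceq$ (Marshall et al., 2011, Chapters 3 and 4).

Fix $\varepsilon>0$, and let $e_s$ be the $s$th unit vector. For functions on $\varepsilon\mathbb Z^K$, define the commuting operators
$$Q_sf(y)=\frac{f(y+\varepsilon e_s)+e^{\varepsilon}f(y-\varepsilon e_s)}{1+e^{\varepsilon}}.$$
These leave every function $\exp\sum_{i\in S}y_i$ unchanged, and so leave $M$ and each $M_k$ unchanged. For symmetric $f$, let $Qf(y)=Q_kf(y)$, where $y_k$ is a largest coordinate.

Let $\mathcal O$ be the class of symmetric $f$ such that $Q_sf(y)\ge Q_{s'}f(y)$ whenever $y_s>y_{s'}$. For such $f$, we have $Qf=\max_sQ_sf$. Adding a constant or any real multiple of $M$ preserves $\mathcal O$.

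Let $\mathcal M$ be the class of functions that are nondecreasing for $\preceq$. It is closed under sums, maxima, and minima.

**LEMMA 2.** *(a) If $f\in\mathcal O$, then $Qf\in\mathcal O$.*

*(b) If $f\in\mathcal M$, then $Qf\in\mathcal M$.*

*(c) If $f\in\mathcal O$ and either $f$ or $-f$ is in $\mathcal M$, then $f^+\in\mathcal O$.*

*(d) $M$ and $M_*$ are in $\mathcal O\cap\mathcal M$.*

*Proof.* For (a), (c), and (d), fix $y$ with $y_s>y_{s'}$. Let $y_k$ be a largest coordinate, choosing $k=s$ if possible. Coordinate $k$ is still a largest one after a single step of coordinate $s'$.

(a) By the last observation, $Q_{s'}Qf(y)=Q_{s'}Q_kf(y)=Q_kQ_{s'}f(y)$. If $k=s$, this is at most $Q_sQf(y)$. If $k\ne s$, a step of coordinate $k$ preserves $y_s>y_{s'}$. Then
$$Q_kQ_{s'}f(y)\le Q_kQ_sf(y)=Q_sQ_kf(y)\le Q_sQf(y).$$

(b) On the lattice it suffices to compare $H_x(t)$ and $H_y(t)$ for $t\in\varepsilon\mathbb Z$. Lowering a largest coordinate by $\varepsilon$ changes $H_y(t)$ to $\{H_y(t)-\varepsilon\}^+$. Raising it adds $\varepsilon1(\max_sy_s\ge t)$. Both changes preserve $\preceq$, because $x\preceq y$ implies $\max_sx_s\le\max_sy_s$.

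(c) We have
$$y-\varepsilon e_s\ \preceq\ y-\varepsilon e_{s'}\ \preceq\ y+\varepsilon e_{s'}\ \preceq\ y+\varepsilon e_s.$$
So the two values averaged in $Q_{s'}f(y)$ lie between the two averaged in $Q_sf(y)$. Let $\chi$ be a nondecreasing affine function that agrees with $u\mapsto u^+$ at the two outer values. Then $\chi(u)\ge u^+$ between them, and
$$Q_{s'}f^+(y)\le\chi\{Q_{s'}f(y)\}\le\chi\{Q_sf(y)\}=Q_sf^+(y).$$

(d) Both functions are symmetric, convex, and nondecreasing, so they are in $\mathcal M$. We have $M\in\mathcal O$ because $Q_sM=M$ for every $s$. Finally,
$$Q_{s'}M_*(y)=Q_{s'}M_k(y)=Q_sM_k(y)\le Q_sM_*(y).\qquad\square$$

## APPENDIX B. PROOFS OF THEOREMS 1 AND 4

For symmetric functions $f^\varepsilon$ on $\varepsilon\mathbb Z^K$, write $f^\varepsilon\Rightarrow f$ if two conditions hold:

- $f^\varepsilon(y^\varepsilon)\to f(y)$ whenever $\varepsilon\to0$ and lattice points $y^\varepsilon$ tend to $y$;
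- $|f^\varepsilon(y)|\le Ce^{C|y|}$ for some $C$ not depending on $\varepsilon\le1$.

The limit $f$ is then continuous. Define $R_s^hf(y)=Ef\{y+(h^{1/2}Z-h/2)e_s\}$, where $Z$ is standard normal.

**LEMMA 3.** *If $f^\varepsilon\Rightarrow f$ and $m=\lfloor r/\varepsilon^2\rfloor$, then $Q^mf^\varepsilon\Rightarrow R^rf$ and $Q_s^mf^\varepsilon\Rightarrow R_s^rf$.*

*Proof.* The steps are independent and equal to $\pm\varepsilon$, with mean $-\varepsilon\tanh(\varepsilon/2)$. By Donsker's theorem, their partial sums converge to Brownian motion with drift $-1/2$. By Doob's inequality, the largest absolute partial sum has all exponential moments bounded uniformly in $\varepsilon$. This proves the second claim.

For the first, let $-L^\varepsilon$ be the minimum of the partial sums, and let $U^\varepsilon$ be the final height above that minimum. When the steps are applied to a largest coordinate, each completed excursion above the running minimum raises one coordinate and returns it to its previous value. The final vector is therefore obtained by lowering a largest coordinate $L^\varepsilon/\varepsilon$ times and then adding $U^\varepsilon$ to a largest coordinate. Its ordered coordinates are within $\varepsilon$ of $\psi(y^\varepsilon,L^\varepsilon,U^\varepsilon)$. The claim follows by continuous mapping and uniform integrability. $\square$

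**LEMMA 4.** *Suppose $f^\varepsilon\Rightarrow f$ with each $f^\varepsilon\in\mathcal O$. For every enrollment rule and $t<t'$,*
$$E_0[f\{Y(t')\}\mid\mathcal F_t]\le R^{t'-t}f\{Y(t)\},$$
*with equality under follow the leader.*

*Proof.* By Lemma 2(a) and induction on $i$, we have $Q_s^iQ^mf^\varepsilon\le Q^{i+m}f^\varepsilon$. Lemma 3 then gives
$$R_s^hR^rf\le R^{r+h}f\qquad(r,h\ge0;\ s=1,\dots,K).\tag{9}$$

Let $v_\eta(r,y)$ be the average of $R^{r+r'}f(y+y')$ against a smooth probability density supported in $0<r'<\eta$, $|y'|<\eta$. Then $v_\eta$ is smooth, and it and its derivatives grow at most exponentially in $y$. Since $R_s^h$ commutes with translations, (9) gives $R_s^hv_\eta(r,\cdot)\le v_\eta(r+h,\cdot)$. Differentiating at $h=0$,
$$\tfrac12(\partial_s^2-\partial_s)v_\eta\le\partial_rv_\eta\qquad\text{for every }s.$$

By Itô's formula and $\sum_sdN_s(u)=du$, the drift of $v_\eta\{t'-u,Y(u)\}$ is
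$$\sum_s\{\tfrac12(\partial_s^2-\partial_s)v_\eta-\partial_rv_\eta\}\,dN_s(u)\le0 .$$
The supremum of $|Y|$ on $[0,t']$ has all exponential moments, so this process is a supermartingale. Letting $\eta\to0$ gives the inequality.

Under follow the leader, Lemma 1 and the definition of $\psi$ show that the ordered scores at $t'$ are $\psi\{Y(t),L',U'\}$, where $L',U'$ are computed from the increments of $W$ on $[t,t']$. These increments are independent of $\mathcal F_t$ under $P_0$, which gives equality. $\square$

*Proof of Theorem 1.* Consider $A\in\mathcal A$, and let $\varphi$ indicate that it rejects something. Let $c$ be the threshold of $G_\pi$. The weighted overall power of $A$ is at most
$$E_0[M\{Y(\tau)\}\varphi]\le E_0[M\{Y(\tau)\}-c]^++c\alpha\le R^\tau(M-c)^+(y^0)+c\alpha .$$
The last step is Lemma 4, which applies by Lemma 2(c) and (d). All these bounds are equalities for $G_\pi$. This proves (i).

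For (ii), let $\varphi$ indicate that some $H_{0s}$ is rejected, and let $\hat s$ be the smallest such $s$. Success at $\omega_S$ requires $\hat s\in S$. By (1), the weighted identification power is at most
$$E_0[M_{\hat s}\{Y(\tau)\}\varphi]\le E_0[M_*\{Y(\tau)\}\varphi].$$
Now repeat the argument for (i) with $M_*$ and the threshold of $I_\pi$. Equality holds throughout for $I_\pi$. $\square$

*Proof of Theorem 4.* Define lattice versions of (7), with $Q^{\lfloor r/\varepsilon^2\rfloor}$ in place of $R^r$. We show by backward induction that both $f=\tilde V_j$ and $f=V_j$ satisfy
$$f\in\mathcal O\cap\mathcal M\qquad\text{and}\qquad g_jM-f\in\mathcal M.\tag{10}$$

This holds for the constant $\tilde V_J$. Suppose it holds for $\tilde V_j$. By Lemma 2(c) and the closure properties of $\mathcal M$, it holds for $F=\max(a_j,\tilde V_j)$. The function $F-b_j-g_jM$ is in $\mathcal O$, and its negative is in $\mathcal M$. So by Lemma 2(c),
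$$V_j=b_j+g_jM+(F-b_j-g_jM)^+\in\mathcal O.$$
Also $V_j=\max(F,b_j+g_jM)$ and $g_jM-V_j=\min(g_jM-F,-b_j)$ are in $\mathcal M$. Thus $V_j$ satisfies (10). Next, $\tilde V_{j-1}=Q^mV_j$ for some $m$, and for $j\ge2$,
$$g_{j-1}M-\tilde V_{j-1}=(g_{j-1}-g_j)M+Q^m(g_jM-V_j).$$
Lemma 2(a) and (b) complete the induction.

By Lemma 3, the lattice functions converge to those in (7), so Lemma 4 applies to each $V_j$. Monotonicity also passes to the limit.

By (1), criterion (6) is the null expectation of a reward equal to $b_j+g_jM\{Y(t_j)\}$ on $\mathrm{Rej}_j$ and $a_j$ on $\mathrm{Acc}_j$. Backward induction with Lemma 4 bounds the conditional expected reward at $t_j$ by $V_j\{Y(t_j)\}$. Hence (6) is at most $\tilde V_0(y^0)$, with equality for the stated design.

To prove the claim about $H_0$, write
$$W(t)=W^0(t)+\sum_sd_sN_s(t).\tag{11}$$
By Lévy's characterization, $W^0$ is a Brownian motion with drift $-1/2$ under $P_d$. For $d\in H_0$ the sum is nonincreasing in $t$. So $L\ge L^0$ and $U\le U^0$ at all times, where $L^0,U^0$ are computed from $W^0$. By Lemma 1, the ordered scores are always at most $\psi(y^0,L^0,U^0)$, a process with their null distribution. By (10), each rejection region is an increasing set and each futility region is a decreasing set. Whenever the actual scores lead to rejection, the larger process therefore does too. This proves (i).

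For (ii), associate with each design the vector consisting of its $2J$ null probabilities and $\sum_jg_jP_\pi(\mathrm{Rej}_j)$. Under follow the leader, randomized stopping and testing rules form a convex, weak-* compact set, on which this vector is affine and continuous. The attainable vectors thus form a compact convex set. Enlarge that set by allowing the last coordinate to be decreased. If the vector for $A$ were outside the enlarged set, a separating hyperplane would have a nonnegative coefficient on the last coordinate. It would define a criterion (6) under which $A$ beats every follow-the-leader design, contradicting (i). $\square$

## APPENDIX C. PROOF OF THEOREM 2

The argument is the same for both kinds of power. Let $\mathbf p(w,\rho)$ be the vector of powers of $G_{w,\rho}$, or of $I_{w,\rho}$, at the $K+1$ alternatives. Let $\mathbf p^A$ be the corresponding vector for $A$.

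We first show that $\mathbf p$ is continuous on its compact domain. Let $(w^i,\rho^i)\to(w,\rho)$, and run all the designs on the same paths under $P_0$. For the limiting design, $U(\tau)>0$ almost surely. Hence at $\lambda=\lambda(\tau)$,
$$\sum_sT_s(\lambda)<\tau<\sum_sT_s(\lambda-),$$
and only the leader's $T_s$ is discontinuous at $\lambda$.

Replacing $w$ by $w^i$ translates the argument of each $T_s$. The translation tends to zero if $w_s>0$. If $w_s=0$, the translated function is eventually zero near $\lambda$. So the strict inequalities persist at the translated location of the leader's jump. The leader is therefore eventually the same, and $N^i(\tau)\to N(\tau)$.

It follows that the test statistics and likelihood ratios converge almost surely. The thresholds converge because the limiting quantile is unique. The limiting statistic has no atoms, and the likelihood ratios are bounded in $L^2(P_0)$. So the powers converge.

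For a probability vector $\pi$ on the $K+1$ alternatives and $\eta\in(0,1)$, let $\pi^\eta$ be the mixture of $\pi$ and the uniform vector with weights $1-\eta$ and $\eta$. Let $\mathbf p^\eta(\pi)$ be the power vector of the design that is optimal for $\pi^\eta$ in Theorem 1. It is continuous in $\pi$, and $\pi^\eta\cdot\{\mathbf p^\eta(\pi)-\mathbf p^A\}\ge0$. Therefore
$$\pi\cdot\{\mathbf p^\eta(\pi)-\mathbf p^A\}\ge-\eta/(1-\eta).$$
So each $\pi$ belongs to one of the closed sets
$$E_k=\{\pi:\mathbf p_k^\eta(\pi)\ge \mathbf p^A_k-\eta/(1-\eta)\}$$
with $\pi_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this property have a common point. Let $\eta\to0$ along a sequence for which the corresponding $(w,\rho)$ converge. The limit satisfies $\mathbf p(w,\rho)\ge\mathbf p^A$. $\square$

## APPENDIX D. PROOF OF THEOREM 3

Delete any subpopulations with weight zero. If just one remains, part (i) implies the other parts. Let $\Lambda(y)$ denote the test statistic as a function of the scores. It is nondecreasing for $\preceq$, and strictly increasing in the largest coordinate.

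**Part (i).** This follows from the coupling (11).

**Part (ii).** Let $d'$ be $d$ with its positive coordinates replaced by zero. When an error occurs, no subpopulation with $d_s>0$ is the leader, so $X_s\le N_s/2$ for each of them. If each such $d_s$ is at least 1, then (1) gives $dP_d/dP_{d'}\le1$ on the error event. Now apply (i) at $d'$.

**Preliminaries for part (iii).** We use two facts.

First, if $W(\tau)\ge0$, then $\psi\{y^0,0,W(\tau)\}\preceq Y(\tau)$. Indeed, the two vectors have the same sum, and every ordered coordinate of $Y(\tau)$ other than the first is at most the corresponding coordinate of $y^0$. Since $P_0\{W(\tau)>\theta_0\}=\alpha$, it follows that $c\ge\Lambda\{\psi(y^0,0,\theta_0)\}$. Consequently,
$$\text{rejection implies}\quad\max_sY_s(\tau)>\max_sy^0_s+\theta_0.\tag{12}$$
In particular, the rejection region has the form $\{U>\theta(L)\}$, where $\theta$ is nondecreasing and $\theta\ge\theta_0$.

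Second, taking Laplace transforms shows that $q_m*q_a=q_{m+a}$, and that a variable $T$ with density proportional to $q_m(t)q_a(r-t)$ on $(0,r)$ has mean $rm/(m+a)$. For a scalar effect $d\in(0,1)$, put
$$\kappa=d(1-d)/2,\qquad D_r=e^{\kappa r}-1,\qquad \nu_r=4(e^{r/8}-1).$$
Convexity of the exponential gives
$$E e^{\kappa T}\le1+D_r\frac{m}{m+a},\qquad D_r\le\nu_r\,d(1-d).\tag{13}$$

**Part (iii) under condition (4).** By (i) and (ii), and since no error is possible when both effects are positive, we may assume $d_s\le0$ and $d_{s'}=d\in(0,1)$. On the error event $s$ is the leader, so $X_s>0$ by (12). The factor for $s$ in (1) is then at most 1.

Let $b=|y_1^0-y_2^0|$. If $L\le b$ and an error occurs, then $s'$ was never enrolled. This part of the error probability is at most $P_0(\text{reject},L\le b)$.

Now suppose $L=l>b$ and $U=x$. Let $m=y^0_{s'}-\lambda(\tau)$, so that $0<m<l$. When $s$ is the leader, the factor for $s'$ in (1) is $\exp(-dm+\kappa N_{s'})$.

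By the compensation formula for the jumps of $T_s$, and independence of the two subpopulations, the null density of $\{\lambda(\tau),U,N_{s'}\}$ on the event that $s$ leads is
$$q_m(t)\cdot2q_{l-m+x}(\tau-t)\cdot\exp\{(l-x)/2-\tau/8\}.$$
The first factor is the passage density for $s'$. The second is the density of the minimum and subsequent rise for $s$ over the remaining time, and the third accounts for the drifts. Integrating over $t$ shows that, given $(l,x)$, each subpopulation leads with probability $1/2$.

On the rejection region, (12) gives $x>m+\theta_0$, so $m/(l+x)\le m/(2m+\theta_0)$. By (13), the conditional mean of the likelihood ratio is at most
$$e^{-dm}\{1+D_\tau m/(2m+\theta_0)\}.$$
This is at most 2. To see this, use (13), (4), and the inequality of arithmetic and geometric means:
$$D_\tau\le2d(1-d)(2+\theta_0^{1/2})^2\le2\{1+(d\theta_0)^{1/2}\}^2\le(1+2dm)(2+\theta_0/m)\le(2e^{dm}-1)(2+\theta_0/m).$$
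This part of the error probability is thus at most $P_0(\text{reject},L>b)$. The two bounds sum to $\alpha$.

**Part (iii) under condition (5).** *Step 1: reduction to one excursion.* Fix $\delta>0$. A *run* starts when $U$ reaches $\delta$, and ends when $U$ next reaches 0 or at time $\tau$. There are finitely many runs, and the leader is constant during each.

Use Girsanov's theorem to define a distribution $P^\delta$ under which the leader has its true effect during runs and effect zero at other times. The Kullback–Leibler divergence of $P_d$ from $P^\delta$ is at most
$$\tfrac12\max_sd_s^2\ E_d\int_0^\tau1\{U(t)<\delta\}\,dt,$$
which tends to zero with $\delta$. It therefore suffices to bound the error probability under $P^\delta$.

Let $V(r,l,x)$ be the null probability of rejection when time $r$ remains and $(L,U)=(l,x)$. Evaluate $V\{\tau-t,L(t),U(t)\}$ at time 0, at the starts and ends of runs, and at time $\tau$. Replace the final value by zero if $\tau$ falls in a run whose leader has a positive effect. This sequence starts at $\alpha$, and its final value is at least the indicator of an error. We show that it is a supermartingale under $P^\delta$.

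Between runs its conditional mean is unchanged. Over a run whose leader has a nonpositive effect, its conditional mean does not increase, by the coupling (11).

Consider a run starting at $(r,l,\delta)$ whose leader has effect $d>0$. Let $T$ be the time needed for $U$ to return to 0. On $\{T<r\}$, the likelihood ratio for the run is $e^{-d\delta+\kappa T}$, where $\kappa=d(1-d)/2$. So we must prove, for the null process started from this state, that
$$E_0(e^{-d\delta+\kappa T}-1;\ T<r,\ \text{reject})\le P_0(T>r,\ \text{reject}).\tag{14}$$
This is immediate for $d\ge1$, so let $d\in(0,1)$.

*Step 2: bounds on the two sides of (14).* On $\{T<r\}$, let $l'$ be the further increase in $L$, let $x$ be the final value of $U$, and put $a=l'+x$. The null density of $(T,l',x)$ is
$$q_\delta(t)\,2q_a(r-t)\exp\{(\delta+l'-x)/2-r/8\}.$$
By (13) and $e^{-d\delta}\le(1+d\delta)^{-1}$,
$$E_0(e^{-d\delta+\kappa T}-1\mid l',x)\le\delta\,(D_r-da)^+/(\delta+a).$$

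Put $c_\delta=2\delta(2\pi r^3)^{-1/2}\exp\{\delta/2-\delta^2/(2r)-r/8\}$. Rejection requires $x>\theta(l+l')\ge\theta(l)$, and $(\delta+a)^2\ge\delta^2+a^2$. Hence the left side of (14) is at most $c_\delta\int_{\theta(l)}^\infty A_1(x)\,dx$, where
$$A_1(x)=\int_0^\infty\{D_r-d(l'+x)\}^+\exp\Big\{-\frac{(l'+x)^2}{2r}+\frac{l'-x}{2}\Big\}\,dl'.$$

On $\{T>r\}$, the reflection principle gives $x$ the density
$$(2\pi r)^{-1/2}\,2\sinh(x\delta/r)\exp\Big\{-\frac{x^2+\delta^2}{2r}+\frac{\delta-x}{2}-\frac r8\Big\}\ \ge\ c_\delta A_0(x),$$
where $A_0(x)=x\exp\{-x^2/(2r)-x/2\}$. So the right side of (14) is at least $c_\delta\int_{\theta(l)}^\infty A_0(x)\,dx$.

The ratio $A_1/A_0$ is nonincreasing, and $\theta(l)\ge\theta_0$. It therefore suffices to prove $\int_{\theta_0}^\infty A_1\le\int_{\theta_0}^\infty A_0$.

*Step 3: comparison of the integrals.* Put $c_0=\exp\{-\theta_0^2/(2r)-\theta_0/2\}$. Substitute $l'+x=\theta_0+\xi$ and integrate over $x$. This gives
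$$\int_{\theta_0}^\infty A_1\le c_0\int_0^\infty(D_r-d\theta_0-d\xi)^+\,2\sinh(\xi/2)\,e^{-\xi^2/(2r)}\,\mathrm d\xi .$$
Now use $2\sinh(\xi/2)\le\xi e^{\xi^2/24}$ and $r\le12$, then (13), and then maximize over $d$:
$$\frac1{c_0}\int_{\theta_0}^\infty A_1\le\frac{\{(D_r-d\theta_0)^+\}^3}{6d^2}\le\frac{d\{(\nu_r-\theta_0-\nu_rd)^+\}^3}{6}\le\frac{9\{(\nu_r-\theta_0)^+\}^4}{512\,\nu_r}.\tag{15}$$
Integration by parts gives
$$\frac1{c_0}\int_{\theta_0}^\infty A_0=r\Big[1-\frac12\int_0^\infty\exp\Big\{-\frac{\xi^2}{2r}-\frac{\theta_0\xi}{r}-\frac\xi2\Big\}\,\mathrm d\xi\Big].\tag{16}$$

After division by $r$, the last expression in (15) is nondecreasing in $r$, because $(\nu_r-\theta_0)^+$, $(\nu_r-\theta_0)^+/\nu_r$, and $(\nu_r-\theta_0)^+/r$ all are. After division by $r$, (16) is decreasing in $r$. It is therefore enough to compare them at $r=\tau$. There the integral in (16) equals $\tau^{1/2}\alpha/\phi(z_\alpha)$, and the required inequality is (5). $\square$

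## APPENDIX E. PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* Take $\pi$ uniform on the sets of size $pK$, with all $w_s=1$. By Lemma 1, the leader's score is $U-L/K$ and all other scores are $-L/K$. Hence
$$M=e^{-pL}(1-p+pe^U),\qquad M_*=pe^{U-pL}.$$
By symmetry, $G_\pi$ and $I_\pi$ each have the same power at all these alternatives. They maximize average power by Theorem 1, so they are maximin. This proves (i) and the first claim in (ii).

If $\theta_0\ge0$, then $P_0(U-pL>0)\ge P_0\{W(\tau)>0\}\ge\alpha$, so $h\ge0$. With $a=l+x$, the rejection region is $a>h$, $l<(a-h)/(1+p)$. Direct integration gives
$$\int_h^\infty2q_a(\tau)e^{va-\tau/8}\,da=\Gamma_h(v).$$
Integrating (3) over the rejection region, first in $l$ and then in $a$, gives the stated level. Integrating (3) times $pe^{x-pl}$ gives (8).

For (iii), let $A$ have overall power $1-\beta$ at $\omega_C$. We may assume that it rejects some $H_{0s}$ whenever it rejects anything, since arranging this keeps it in $\mathcal A$ and cannot reduce identification power. The likelihood ratio for $\omega_C$ is $e^{W(\tau)}$ under every enrollment rule. By the Neyman–Pearson Lemma, no design in $\mathcal A$ has power above $1-\beta$ there.

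Theorem 1 then shows that, for equal weights and each $\rho<1$, the average identification power of $A$ at $\omega_1,\dots,\omega_K$ is at most that of $I_{w,\rho}$. Let $\rho\to1$, using the continuity proved in Appendix C. The design $I_{w,1}$ has power $1-\beta$ at $\omega_C$, and its rejection region is $a>\theta_0$, $l<(a-\theta_0)/2$. The same integration as before, with $p=1/K$, gives the formula. $\square$

*Proof of Corollary 2.* By time reversal, $U$ has the null distribution of $\max_{u\le\tau}W(u)$, so $P_0(U>x)\le e^{-x}$. Since $L=U-W(\tau)$, we have $pL\to t$, $M\to e^{-t}$, and $M_*\to0$ in $P_0$-probability.

The threshold of $G_\pi$ therefore tends to $e^{-t}$. Its Type II error $E_0(M;M\le c)$ tends to $(1-\alpha)e^{-t}$.

The threshold of $I_\pi$ tends to zero. Its power thus has the same limit as
$$E_0M_*=1-(1-p)E_0e^{-pL}\to1-e^{-t}.$$
The quantity $E_0M_*$ is the probability under $P_\pi$ that the leader benefits.

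For the last claim, follow the leader and reject its hypothesis if $X_s-N_s/2\ge\log(K/\alpha)$. When $d_s\le0$, the process $\exp(X_s-N_s/2)$ is a nonnegative supermartingale. Markov's inequality and a union bound give strong error control.

The leader has $X_s-N_s/2=U-L/K\ge U-pL$. Put $x=\log(K/\alpha)+2t$. The probability under $P_\pi$ that the leader benefits but its hypothesis is not rejected is at most
$$P_\pi(pL>2t)+pE_0(e^U;U\le x)\le P_0(pL>2t)+p(1+x).$$
Here the first term is bounded using (11) with nonnegative effects, and the second using $P_0(U>u)\le e^{-u}$. Both terms tend to zero when $p\log K\to0$. $\square$
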